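# LOGARITHMIC INTERPOLATION FOR BARRIER LINE SEARCH: OPTIMAL ALGORITHMS AND EVALUATION COUNTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The worst case number of evaluations needed to minimize a logarithmic barrier function is determined in terms of the barrier parameter $\mu$ and the accuracy $\varepsilon$. The number of constraints is fixed. Algorithms are deterministic, use exact arithmetic, and see only the barrier function and its first $s-1$ derivatives, or a report of infeasibility. For line search with analytic data and a lower bound on the curvature, the number is
$$\min\{\log_2(1/\varepsilon),\ c\sqrt{\ln(1/\mu)/s}\}+O(\ln\ln(1/\varepsilon)),$$
where $c\approx1.997$ is an explicit constant. It is attained by a biased bisection, followed by interpolation with a polynomial plus logarithms. For strongly convex functions with only $r\ge3$ controlled derivatives, the second term of the minimum becomes $r^{-1}\log_2(1/\mu)$. For strongly convex analytic programs with a Slater point, in any fixed dimension, accuracy $\mu$ requires and can be reached with on the order of $\sqrt{\ln(1/\mu)}$ evaluations.

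**KEY WORDS:** Barrier functions, line search, nonpolynomial interpolation, bracketing, optimal algorithms, lower bounds.

## 1. INTRODUCTION

A barrier method for minimizing $\phi$ subject to $c_i\ge0$ spends its evaluations on the function
$$f(x)=\phi(x)-\mu\sum_i\ln c_i(x),\qquad 0<\mu\le1. \tag{1}$$
On a line which crosses the boundary, the minimizer of $f$ typically lies within $O(\mu)$ of a singularity whose position is unknown.

Special line searches for this situation have a long history; see Lasdon, Fox and Ratner [7]. Wright [14] proposed fitting a linear or quadratic polynomial plus a logarithm, and Murray and Wright [8] developed the proposal. Barzilai and Ben-Tal [1] analyzed general interpolating families fitted to $f,\dots,f^{(s-1)}$ at $n+1$ points. They found the local rate of convergence to be governed by the positive root of
$$t^{n+1}-(s-1)t^n-s\sum_{j=0}^{n-1}t^j=0,$$
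whatever the family. Since this root is below $s+1$, they concluded that little is gained by keeping many points. They also warned that bracketing can damage the rate.

A local rate does not address the difficulty for which the special interpolants were introduced. The neighborhood in which it applies shrinks with $\mu$, and bisection takes about $\log_2(1/\mu)$ steps to reach distance $\mu$. Global results are known in other settings. Bisection is optimal for root finding when no derivative bounds are available [12], and Ye [15] obtained doubly logarithmic bounds under growth conditions on the derivatives. We know of no earlier determination of the cost of a barrier line search as $\mu\to0$.

We use the information of [1]. An *evaluation* at $x$ returns $f(x),\dots,f^{(s-1)}(x)$, or reports that $x$ is infeasible. The functions $\phi$ and $c_i$ are not available separately. An algorithm is deterministic, knows $\mu$ and the constants of the class, and computes exactly. Only evaluations are counted. Let $N(\varepsilon,\mu)$ be the least number of evaluations which suffices to locate the minimizer within $\varepsilon$ for every function in the class.

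For analytic data, a fixed number of constraints and a lower bound on $f''$ (Assumption 1), we prove that, uniformly in $\mu$,
$$N(\varepsilon,\mu)=\min\Big\{\log_2\frac1\varepsilon,\ 2\sqrt{\frac\gamma s\ln\frac1\mu}\Big\}+O\Big(\ln\ln\frac1\varepsilon\Big), \tag{2}$$
where
$$\gamma=\frac12\int_{\ln2}^\infty\frac{dt}{t^2(1-e^{-t})}\approx0.9968. \tag{3}$$

The square root has a simple source. Feasible points at distances $\delta_1,\delta_2,\dots$ from the singularity reveal it when $\prod\delta_j^s$ falls to about $\mu$. Until then, a small change of $\phi$ conceals it. The constant arises because infeasible trials shorten the bracket but contribute nothing to this product.

Several tools are classical. Concealing information by a polynomial perturbation is the method of Brent, Winograd and Wolfe [2]. Testing a step function against a polynomial of matching sign comes from the Markov moment problem [6]. Divided differences are used to detect singularities in [10]. Our bracketing rule is a variable form of the capacity equation for codes with unequal letter costs [4].

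Section 2 derives an error formula for logarithmic interpolation. Section 3 constructs the algorithm, and section 4 proves its optimality. Finite smoothness is treated in section 5, and several variables in section 6. Section 7 discusses the design of line searches.

## 2. THE ERROR OF LOGARITHMIC INTERPOLATION

Fix integers $s,m\ge1$ and a number $M\ge4$. Throughout, $0<\varepsilon\le1/16$ and $L=\ln(1/\mu)$. The letter $C$ denotes constants depending only on $s,m,M$, and on $r$ or $d$ where these occur.

Let $\mathbf b$ be a list of at most $m$ nonzero real numbers $b_i$, called *poles*, with repetitions allowed. Put
$$\Lambda_{\mathbf b}(x)=-\sum_i\ln|x-b_i|.$$
Let $b$ be the least positive pole, or $\infty$ if there is none. A point $x\in[0,1]$ is *feasible* if $x<b$.

**Assumption 1.** $f=\psi+\mu\Lambda_{\mathbf b}$ at feasible points, and $f=+\infty$ elsewhere in $[0,1]$, where
$$|\psi^{(j)}(x)|\le M^jj!\qquad(0\le x\le1,\ j\ge1). \tag{4}$$
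At feasible points, $f''\ge\mu/M$ if $s\ge2$, and $f''\ge1/M$ if $s=1$.

We denote the minimizer of $f$ on $[0,1]$ by $\alpha$.

**Remark.** Suppose $\phi$ and the $c_i$ in (1) are holomorphic and bounded in a fixed neighborhood of $[-1,2]$. Suppose each $c_i$ is concave on $[-1,2]$, with $c_i(0)>0$ and $\max_{[0,1]}c_i\ge c_0>0$. Divide $c_i$ by the linear factors belonging to its at most two zeros in $[-1,2]$, with signs chosen to make them positive at $0$. By concavity the quotient is at least $c_0/4$ on $[0,1]$, so its logarithm can be absorbed in $\psi$. Thus (1) has the stated form, with at most two poles per constraint. The curvature condition holds if $\phi''\ge1/M$. For $s\ge2$ it also holds if $\phi$ is convex and some linear constraint vanishes in $[-1,2]$.

Let $z_0,\dots,z_{K-1}$ be feasible nodes, repeated according to multiplicity. Write
$$\Omega_j(t)=\prod_{i\le j}(t-z_i),\qquad\Omega=\Omega_{K-1},$$
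and define
$$\nu_{\mathbf b}(t)=\#\{i:0<b_i\le t\}-\#\{i:t\le b_i<0\}.$$
At feasible points,
$$\Lambda_{\mathbf b}(x)-\Lambda_{\mathbf b}(0)=\int\nu_{\mathbf b}(t)\Big(\frac1{t-x}-\frac1t\Big)dt.$$
Taking divided differences gives
$$\Lambda_{\mathbf b}[z_0,\dots,z_j]=\int\frac{\nu_{\mathbf b}(t)}{\Omega_j(t)}\,dt\qquad(j\ge1). \tag{5}$$

We compare $f$ with $T=P+\mu\Lambda_{\boldsymbol\beta}$, where $\boldsymbol\beta$ is another list of at most $m$ poles. Its least positive member $\beta$ is required to exceed all the nodes. Put $\chi=\nu_{\mathbf b}-\nu_{\boldsymbol\beta}$.

**Theorem 1.** Let $K\ge2m+2$, and let $T$ agree with $f$ at the nodes, counting multiplicity. Suppose
$$|\psi[z_0,\dots,z_j]|\le B,\quad|P[z_0,\dots,z_j]|\le B\qquad(K-2m-1\le j\le K-1). \tag{6}$$
There is a constant $C_0$, depending only on $m$, such that for $0<\eta\le1$:

(a) If $\chi\ne0$ throughout an open interval $I'\subset[0,1]$ of length $\eta$, then
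$$\mu\eta^{2m+1}\le C_0B\sup_{I'}|\Omega|.$$

(b) Suppose $P$ is a polynomial of degree less than $K$. If $x\in[0,1]$ satisfies $x<\min(b,\beta)$ and is at distance at least $\eta$ from all poles of $f$ and $T$, then
$$|f(x)-T(x)|\le|\Omega(x)|\Big(|\psi[z_0,\dots,z_{K-1},x]|+C_0B\eta^{-2m-1}\Big).$$

**Proof.** The divided differences of $f-T$ at the nodes vanish. By (5) and (6), $\mu|\int\chi/\Omega_j|\le2B$ for the indices in (6).

For a polynomial $g$ of degree at most $2m$, put $\|g\|=\max_i\max_{[0,1]}|g^{(i)}|/i!$. Newton's formula, with the nodes in reverse order, gives
$$\frac g\Omega=\sum_{i=0}^{2m}\frac{g[z_{K-1},\dots,z_{K-1-i}]}{\Omega_{K-1-i}}.$$
Hence
$$\mu\Big|\int\chi g/\Omega\Big|\le(4m+2)B\|g\|. \tag{7}$$

The poles of $f$ and $T$ cut the real line at no more than $2m$ points. On the piece containing the nodes, $\chi=0$. On each other piece, $\chi/\Omega$ vanishes or has constant sign. We can therefore choose a product
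$$q(t)=\pm\prod_\tau\frac{t-\tau}{1+|\tau|}$$
over some of the poles so that $\chi q/\Omega\ge0$. Since $\|q\|\le4^m$, (7) yields
$$\mu\int|\chi q/\Omega|\le(4m+2)4^mB. \tag{8}$$
Moreover, $|q(t)|\ge(\rho/3)^{2m}$ if $\rho\le1$ and $t\in[0,1]$ is at distance at least $\rho$ from the poles.

At least half of $I'$ is at distance at least $\eta/(8m)$ from the poles, and $|\chi|\ge1$ there. Thus (8) proves (a).

For (b), we have by (5)
$$f(x)-T(x)=\Omega(x)\Big(\psi[z_0,\dots,z_{K-1},x]+\mu\int\frac{\chi(t)\,dt}{\Omega(t)(t-x)}\Big).$$
Write
$$\frac{q(x)}{t-x}=\frac{q(t)}{t-x}-g(t),\qquad g(t)=q[t,x].$$
Here $\|g\|\le\|q\|$, and $|t-x|\ge\eta$ on the support of $\chi$. Apply (8) to the first term and (7) to the second, and divide by $|q(x)|\ge(\eta/3)^{2m}$. □

The bound in (b) does not involve $\mu$. The pole positions, in contrast, are determined by (a) only when $\Omega$ is small compared with $\mu$.

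Suppose a bound $B$ for $\psi$ as in (6) is known. We call $T$ an *admissible model* if it interpolates the data, $P$ is a polynomial of degree less than $K$, and $P$ satisfies (6). An admissible model always exists: take the true poles and the Hermite interpolant of $\psi$. Selecting one requires no further evaluations.

We next use a model to shorten an interval $I=[a,a+\delta]$, where $a<\min(b,\beta)$. For $0<\eta\le\delta/10$ put
$$\xi=\min(\beta,a+\delta),\qquad J=[a+2\eta,\xi-2\eta].$$
Consider the condition
$$|\xi-\min(b,a+\delta)|\le\eta. \tag{9}$$
Since $\chi\neq0$ between $b$ and $\beta$, condition (9) holds whenever Theorem 1(a) excludes all subintervals of $I$ of length $\eta$. Under (9), $J$ is feasible and is at distance at least $\eta$ from all poles.

**Lemma 1.** Assume (9).

(a) If $b^*=\min(b,1)$ lies in $I$, then $T$ determines a subinterval of $I$ of length $10\eta$ which contains $b^*$ and has a feasible left endpoint.

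(b) If $f''\ge\kappa>0$ and $|f-T|\le\kappa\eta^2$ on $J$, then $T$ determines a subinterval of $I$ of length $10\eta$ which contains the minimizer of the convex function $f$ on $I$.

**Proof.** For (a), take any such subinterval containing $I\cap[\xi-2\eta,\xi+2\eta]$.

For (b), the minimizer lies in $[a,\xi+\eta]$. If $J$ is empty, it lies in $[a,a+5\eta]$. Otherwise it is within $3\eta$ of the minimizer $\alpha_J$ of $f$ on $J$. If $\hat x$ minimizes $T$ on $J$, then
$$\tfrac\kappa2|\hat x-\alpha_J|^2\le f(\hat x)-f(\alpha_J)\le2\kappa\eta^2.$$
So the minimizer is within $5\eta$ of $\hat x$. □

The next two lemmas need only finitely many derivatives.

**Lemma 2.** Assume (4) for $1\le j\le r$. Put $K=r+2m+1$ and $\eta=\lambda\delta$, where $0<\lambda\le1/10$. Suppose $a+\eta$ is feasible. The values of $f$ at $K$ equally spaced points of $[a,a+\eta]$ give a model with the following properties, where $\omega=C\delta^r\lambda^{-K-2m-1}$.

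(a) Condition (9) holds if $\omega<\mu$, or if all of $I$ is known to be feasible.

(b) If (9) holds, then $|f-T|\le\omega$ on $J$.

**Proof.** Map $I$ affinely onto $[0,1]$. This preserves the form of $f$. The function $\psi$ is within $M^r\delta^r$ of a polynomial of degree less than $r$. Its divided differences of orders $r,\dots,K$, at points at least $\lambda/K$ apart, are therefore bounded by $B=C\delta^r\lambda^{-K}$. Choose an admissible model, with no pole in $I$ if $I$ is known to be feasible. Apply Theorem 1 with $\lambda$ in place of $\eta$, noting that $|\Omega|\le1$. □

**Lemma 3.** Assume (4) for $j\le3$, and $f''\ge1/M$. The minimizer of $f$ on an interval known to be feasible can be located within $\varepsilon/2$ using $C\ln\ln(1/\varepsilon)$ function values.

**Proof.** Golden section search [5] reduces the length $\delta$ below any fixed constant in $C$ steps. Now use Lemma 2 with $r=3$ and
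$$\lambda=\delta^\sigma,\qquad\sigma=1/(2K+4m+6).$$
Then $\omega/\eta^2=C\delta^{1/2}\le1/M$ for small $\delta$. Lemma 1(b) replaces $\delta$ by $10\delta^{1+\sigma}\le\delta^{1+\sigma/2}$, at a cost of $K$ values. Repeat. □

## 3. A BRACKETING AND INTERPOLATION ALGORITHM

For $0\le v<1$ define $p(v)>0$ by
$$e^{-1/p(v)}+e^{-(1-v)/p(v)}=1. \tag{10}$$
Put $p(v)=0$ for $v\ge1$. The function $p$ decreases continuously from $1/\ln2$ to $0$. Solving (10) for $v$ in terms of $t=1/p$, and then integrating by parts, gives
$$\int_0^1p(v)\,dv=\int_{\ln2}^\infty\Big(1+\frac{\ln(1-e^{-t})}t\Big)\frac{dt}{t^2}=\gamma. \tag{11}$$
In particular, (3) and (11) show that $1/2<\gamma<3/2$.

We describe the algorithm first for $s\ge2$. It keeps nested brackets $I=[a,a+\delta]$ containing $\alpha$, starting from $[0,1]$. The *depth* of a bracket is $u=\ln(1/\delta)$. Some evaluated points are kept as nodes, each with multiplicity $s$. The depth of a node is that of the bracket in force when it was evaluated.

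Let
$$U=\big\lceil\sqrt{L/(\gamma s)}\,\big\rceil+U_0.$$
The integers $U_0$ and $k_0$ used here and below are sufficiently large constants.

**Phase I.** Let $S$ be the sum of the depths of the nodes kept in this phase. While $u<U-1$ and $S<\gamma U^2$, evaluate at
$$x=a+\theta\delta,\qquad\theta=e^{-1/p(u/U)}.$$
If $x$ is feasible and $f'(x)<0$, keep $x$ as a node and replace $I$ by $[x,a+\delta]$. Otherwise replace $I$ by $[a,x]$.

**Phase II.** Repeat the following round, with $\eta=\delta^2$, until $\delta\le\varepsilon/2$.

1. Evaluate at $a+\eta$. If this point is infeasible, replace $I$ by $[a,a+10\eta]$ and end the round.
2. Take $k_0$ new nodes in $[a,a+\eta]$. The first time this step is reached, take $\lceil(\gamma U^2-S)/(U-1)\rceil$ additional nodes there if $S<\gamma U^2$.
3. Fit an admissible model to all the nodes, with $B=M^K$. Shorten $I$ by Lemma 1(b).

**Theorem 2.** Under Assumption 1, for every $s\ge1$,
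$$N(\varepsilon,\mu)\le2\sqrt{\gamma L/s}+C\ln(L+2)+C\ln\ln(1/\varepsilon).$$

**Proof.** Let $s\ge2$. In Phase I, let $u_t$ be the depth before step $t$, and put $p_t=p(u_t/U)$. Let $\sigma_t=1$ if that step produces a node, and $\sigma_t=0$ otherwise. Equation (10) gives, for either outcome,
$$p_t(u_{t+1}-u_t)=1-\sigma_tu_t/U. \tag{12}$$
With $v=u_t/U$, it also gives
$$\theta\ge1-2^{-(1-v)}\ge(1-v)/2\ge1/(2U).$$
Hence $u_{t+1}-u_t\le\ln(2U)$. Since $p$ decreases,
$$\sum_tp_t(u_{t+1}-u_t)\le\int_0^\infty p(u/U)\,du+\ln(2U)\sum_t(p_t-p_{t+1})\le\gamma U+\log_2(2U).$$
Summing (12), we find that Phase I takes at most
$$S/U+\gamma U+\log_2(2U)$$
steps. Also $S<\gamma U^2+U$ throughout.

Call the evaluations of Phase I, together with the additional nodes of step 2, *basic*. Their number is at most
$$2\gamma U+\log_2(2U)+C\le4U, \tag{13}$$
if $U_0$ is large. At the end of Phase I, either $u\ge U-1$, or $S\ge\gamma U^2$ and hence $u\ge S/(4U)$. In both cases $u\ge U/8$. We may thus assume $u\ge\max(2\ln M,\ln100)$ throughout Phase II.

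Consider step 3. The depths of the basic nodes sum to at least $\gamma U^2\ge L/s$. A node $z$ of depth $u(z)$ satisfies $|x-z|\le e^{-u(z)}$ for all $x\in I$, because the brackets are nested. Therefore
$$-\ln\Big(M^K\max_I|\Omega|\Big)\ge s\sum_z\big(u(z)-\ln M\big)\ge L+s\Big(\frac{k_0u}2-32u\ln M\Big).$$
The sum is over distinct nodes. In the last inequality we used (13), $U\le8u$, and the fact that the nonbasic nodes of earlier rounds contribute nonnegative terms. For a sufficiently large $k_0\ge2m+2$, it follows that
$$(C_0+1)M^K\max_I|\Omega|\le\mu\eta^{2m+3}/M. \tag{14}$$

By (4), divided differences of $\psi$ of orders $1,\dots,K$ are bounded by $M^K$. Theorem 1(a) and (14) now give (9), and Theorem 1(b) gives $|f-T|\le\mu\eta^2/M$ on $J$. So Lemma 1(b) applies, with $\kappa=\mu/M$.

Every round replaces $\delta$ by $10\delta^2\le\delta^{3/2}$, and uses at most $k_0+1$ nonbasic evaluations. There are at most $C\ln\ln(1/\varepsilon)$ rounds. Together with (13), this proves the bound for $s\ge2$.

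For $s=1$, run the same algorithm with brackets for $b^*=\min(b,1)$. In Phase I, keep $x$ and move right exactly when $x$ is feasible. In step 3, use Lemma 1(a). The count is unchanged, and we obtain a feasible $a$ with $b^*-a\le\varepsilon/2$. The minimizer on $[0,a]$ is within $\varepsilon/2$ of $\alpha$, and Lemma 3 locates it. □

## 4. OPTIMALITY

We now show that no other choice of points, interpolating functions or safeguards improves the leading term.

**Theorem 3.** There is an absolute constant $C_1$ with the following property. Suppose $n\ge1$ and
$$n\le\log_2(1/\varepsilon)-4,\qquad n+C_1\ln(n+2)\le2\sqrt{\gamma L/s}. \tag{15}$$
Then every algorithm using $n$ evaluations has error greater than $\varepsilon$ on some function satisfying Assumption 1. This function has the form (1), with a strongly convex polynomial objective and one linear constraint.

**Proof.** Let $\phi_0(x)=x^2/2-3x$, and choose $b$ uniformly in $(0,1)$. Run the algorithm with the following answers: at $x<b$ return the derivatives of $\phi_0$, and at $x\ge b$ report infeasibility. We will select a value of $b$ for which these answers come from a function in the class.

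Let $x_0,\dots,x_{n-1}$ be the trial points, and let $\hat x$ be the output. Put $\sigma_t=1$ if $x_t<b$, and $\sigma_t=0$ otherwise. Given the first $t$ answers, $b$ is uniform on an interval, whose length we denote by $e^{-u_t}$. Put
$$S=\sum_{t<n}\sigma_tu_t.$$

There are at most $2^n$ answer sequences. For large $C_1$, (15) implies $\varepsilon,\mu\le2^{-n-4}$. Hence each of the following two statements fails with probability at most $1/4$:
$$|\hat x-b|>\varepsilon+\mu, \tag{16}$$
$$|x_t-b|\ge e^{-u_t}/(8n)\quad\text{for all }t<n. \tag{17}$$

We next bound $S$. Fix a positive integer $U$. While $u_t<U$, put $p_t=p(u_t/U)$ and define
$$X_0=0,\qquad X_{t+1}-X_t=u_{t+1}-u_t-\frac{1-\sigma_tu_t/U}{p_t}.$$
Keep $X_t$ constant once $u_t\ge U$. An answer of conditional probability $\pi$ increases $u_t$ by $\ln(1/\pi)$. By (10), $e^{X_t}$ is therefore a supermartingale.

A nonnegative supermartingale starting at $1$ ever reaches $e^h$ with probability at most $e^{-h}$ [13]. Take $h=\ln(8(n+3))$. With probability at least $7/8$, we have $X_t\le h$ for all $t$ and all $U\le n+3$. Also
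$$\Pr(u_n\ge n+3)\le2^ne^{-n-3}<1/8.$$
We can thus fix $b$ such that (16), (17), these bounds on $X_t$, and $u_n<n+3$ all hold.

Take $U=\lfloor u_n\rfloor+1$. The numbers $p_t$ are positive and nonincreasing, so summation by parts gives
$$\sum_{t<n}p_t(X_{t+1}-X_t)\le hp_0.$$
Consequently,
$$n-\frac SU\ge\sum_{t<n}p_t(u_{t+1}-u_t)-hp_0\ge\int_0^{u_n}p(u/U)\,du-hp_0\ge\gamma U-\frac{h+1}{\ln2}.$$
Since $S/U+\gamma U\ge2\sqrt{\gamma S}$, we obtain
$$2\sqrt{\gamma S}\le n+(h+1)/\ln2. \tag{18}$$

Let $z_0,\dots,z_{K-1}$ list the distinct feasible trial points, each repeated $s$ times. Then $K\le sn$. By (17), (18) and (15), for a large absolute $C_1$,
$$\ln\frac{2^{K+2}}{\Omega(b)}\le s\big(S+n\ln(16n)+2\big)\le\frac s{4\gamma}\big(n+C_1\ln(n+2)\big)^2\le L. \tag{19}$$

Let $H$ be the Hermite interpolant of $\ln(b-x)$ at these nodes, with $H=0$ if there are none. Its Newton coefficient of order $j\ge1$ has absolute value
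$$\int_b^\infty\frac{dt}{\Omega_j(t)}\le\frac1{\Omega(b)}.$$
To see this, integrate the first two factors, bound the others by their values at $b$, and use $0<b-z_i\le1$.

At complex points within distance $1$ of $[0,1]$, the polynomial $H$ therefore differs from a constant by at most $2^K/\Omega(b)$. Cauchy's estimate and (19) give
$$\mu|H^{(j)}|\le j!/4\quad\text{on }[0,1],\qquad j\ge1.$$
Thus
$$f=\phi_0+\mu H-\mu\ln(b-x)$$
satisfies Assumption 1, with $(\phi_0+\mu H)''\ge1/2$. It produces exactly the answers given to the algorithm. Since $(\phi_0+\mu H)'<-1$, its minimizer satisfies $b-\mu\le\alpha<b$. By (16), $|\hat x-\alpha|>\varepsilon$. □

Our main result follows.

**Theorem 4.** Under Assumption 1, for all $0<\mu\le1$ and $0<\varepsilon\le1/16$,
$$\Big|N(\varepsilon,\mu)-\min\big\{\log_2(1/\varepsilon),\,2\sqrt{\gamma L/s}\big\}\Big|\le C\ln\ln(1/\varepsilon).$$

**Proof.** The lower bound follows from Theorem 3. If the second term of the minimum is the smaller, then $\ln(L+2)\le C\ln\ln(1/\varepsilon)$, and Theorem 2 gives the upper bound. Otherwise use bisection when $s\ge2$. When $s=1$, bisect for $b^*$ and then apply Lemma 3. □

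**Corollary.** For each fixed $k\ge1$, as $\mu\to0$,
$$N(\mu^k,\mu)=2\sqrt{\gamma L/s}+O(\ln L).$$

The leading term is independent of $k$, $M$ and $m$. Almost all the work is spent in detecting the singularity.

## 5. FINITE SMOOTHNESS

The analysis in [1] assumes finitely many derivatives. Under such an assumption the square root disappears.

**Assumption 2.** $f$ has the form in Assumption 1, but $\psi$ is only required to be $C^r$, and (4) is required only for $1\le j\le r$. Here $r\ge\max(3,s)$, and $f''\ge1/M$ at feasible points.

We use a simple adversary, here and in section 6. Start with the interval $(1/2,1)$ of possible values of $b$. Answer each trial so as to retain at least half of this interval. After $n$ trials, at least one of the points lying one half and three quarters of the way along the remaining interval satisfies
$$|b-\hat x|\ge2^{-n-4},\qquad b-x_t\ge2^{-n-4}\ \text{ for all feasible trials }x_t. \tag{20}$$

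**Theorem 5.** For the class defined by Assumption 2,
$$N(\varepsilon,\mu)=\min\{\log_2(1/\varepsilon),\ r^{-1}\log_2(1/\mu)\}+O(\ln\ln(1/\varepsilon)),$$
uniformly in $\mu$. The upper bound uses function values only.

**Proof.** For the lower bound, return the derivatives of $\phi_0$ at feasible trials, and choose $b$ as in (20). Put $\delta=2^{-n-4}$. Let $H=\ln(b-x)$ on $[0,b-\delta]$, continued to the right by its Taylor polynomial of degree $r$. Then $|H^{(j)}|\le C\delta^{-r}$ on $[0,1]$ for $1\le j\le r$.

If $\mu$ is at most a sufficiently small constant times $\delta^r$, the function $\phi_0+\mu H-\mu\ln(b-x)$ satisfies Assumption 2 and reproduces the answers. Its minimizer is within $\mu\le\delta/2$ of $b$. The error is therefore at least $\delta/2$.

For the upper bound, bisect for $b^*$ until either $\delta\le\varepsilon/2$, or
$$E=\ln(\mu/\delta^r)$$
exceeds a large constant. This costs the stated minimum plus $O(1)$.

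In the second case, put $K=r+2m+1$, $\sigma=1/(2K+4m+6)$ and $\lambda=e^{-\sigma E}$. Evaluate at $a+\lambda\delta$. If it is infeasible, the bracket shrinks by the factor $\lambda$. Otherwise, in Lemma 2 we have $\omega/\mu\le Ce^{-E/2}<1$, and Lemma 1(a) shrinks the bracket by the factor $10\lambda$.

In either event $E$ increases to at least $(1+\sigma)E$, at a cost of at most $K+1$ values. After $C\ln\ln(1/\varepsilon)$ such rounds, $\delta\le\varepsilon/2$. Finish with Lemma 3 on $[0,a]$. □

Table 5.1 compares the leading terms for $\varepsilon=\mu$. It omits the remainder terms, which need not be small at these values, and does not report experiments.

**TABLE 5.1**

| $\mu$ | Bisection | Theorem 5, $r=4$ | Theorem 4, $s=2$ |
|---|---|---|---|
| $10^{-8}$ | 26.6 | 6.6 | 6.1 |
| $10^{-16}$ | 53.2 | 13.3 | 8.6 |
| $10^{-64}$ | 212.6 | 53.2 | 17.1 |

## 6. BARRIER FUNCTIONS OF SEVERAL VARIABLES

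The square root law also holds for the whole barrier subproblem in fixed dimension. Neither independence of the active gradients nor strict complementarity is needed.

**Assumption 3.** $f$ is given by (1), with $m$ constraints on the ball $|x|\le3$ of $\mathbb R^d$, and $M\ge16$. Each $g\in\{\phi,c_1,\dots,c_m\}$ satisfies $\|D^jg\|\le M^{j+1}j!$ for all $j\ge0$. The $c_i$ are concave, $c_i(0)\ge1/M$, and $\nabla^2\phi\succeq I/M$. The minimizer $\alpha$ of $f$ satisfies $|\alpha|\le1$.

Evaluations are allowed in $|x|\le2$, and return all partial derivatives of order less than $s$, or infeasibility.

**Theorem 6.** For the class defined by Assumption 3, put $Q=\min\{\ln(1/\varepsilon),\sqrt L\}$. Then
$$Q/C-C\le N(\varepsilon,\mu)\le C\big(Q+\ln\ln(1/\varepsilon)\big).$$
The upper bound uses function values only. In particular, $N(\mu,\mu)$ has order $\sqrt{\ln(1/\mu)}$ as $\mu\to0$.

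We need two lemmas. The first is a version of the familiar linear convergence of localization methods in fixed dimension (compare [9]). We include a proof because infeasible trials return no separating hyperplane.

**Lemma 4.** For $u\ge1$, a point within $e^{-u}$ of $\alpha$ can be found with $Cu$ function values.

**Proof.** Set $f=+\infty$ outside $|x|\le2$. Write $D_\ell=\{f\le\ell\}$ and $f^*=f(\alpha)$. We maintain a level $\ell$ and affine coordinates in which $D_\ell$ lies in the unit ball and contains a ball of a known constant radius $\rho$. Initially take $\ell=f(0)+1$, so that $\ell-f^*\le C$.

Evaluate on a $\rho/8$-net of the unit ball. By convexity, $D_{f^*+\theta(\ell-f^*)}$ contains a ball of radius $\theta\rho$ for $0<\theta\le1$. The best value $\hat f$ therefore satisfies $\hat f-f^*\le(\ell-f^*)/4$. With $\ell'=(\ell+\hat f)/2$, we have
$$\tfrac12(\ell-f^*)\le\ell'-f^*\le\tfrac58(\ell-f^*).$$
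Thus $D_{\ell'}$ contains a ball of radius $\rho/2$, with some center $w$.

Let $V$ be the convex hull of the net points in $D_{\ell'}$. For $x\in D_{\ell'}$, the ball of radius $\rho/4$ about $(x+w)/2$ lies in $D_{\ell'}$. Each closed half of this ball contains a net point, so $(x+w)/2\in V$. Hence $V\subset D_{\ell'}\subset2V-V$.

John's theorem [3] gives a centered ellipsoid $\mathcal E$ and a point $x_0$ with $x_0+\mathcal E\subset V\subset x_0+d\mathcal E$. Then
$$x_0+\mathcal E\subset D_{\ell'}\subset x_0+3d\mathcal E,$$
which restores the invariant with $\rho=1/(3d)$. The gap decreases geometrically, and strong convexity converts it into a distance bound. □

**Lemma 5.** There is a constant $\delta_0>0$ with the following property. Given $z$ with $|z-\alpha|\le\delta=e^{-u}\le\delta_0$, a point within $\delta^2$ of $\alpha$ can be found with $C(1+L/u)$ function values.

**Proof.** Let $v=z/|z|$, or any unit vector if $z=0$. Use coordinates $x=z+y+tv$, with $y\perp v$. If $c_i(z)\le1/(2M)$, concavity gives $\nabla c_i(z)\cdot z\le-1/(2M)$, and hence $\partial_tc_i(z)\le-1/(4M)$.

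Apply the analytic implicit function theorem to the constraints for which $c_i(z)$ is below a small fixed constant. Absorb the other constraints into the regular part. In a neighborhood of $z$ of fixed size, this gives
$$f(y,t)=\psi(y,t)-\mu\sum_i\ln(b_i(y)-t), \tag{21}$$
with $\psi$ and the $b_i$ holomorphic and uniformly bounded in a fixed complex neighborhood.

Let $Y=[-\delta,\delta]^{d-1}$. The point $\alpha$ is feasible, and the $b_i$ are uniformly Lipschitz. After translating $t$ by a fixed multiple of $\delta$, we therefore have
$$b_i\ge2\delta\ \text{ on }Y,\qquad\alpha\in Y\times[2\delta,C_2\delta],$$
for a constant $C_2$.

Let $G\subset Y$ be the regular grid with $12\,m!+1$ points per side. Evaluate $f$ on $G\times\{t_0,\dots,t_{K-1}\}$, where the $t_j$ are distinct points of $[0,\delta]$, including 13 equally spaced ones. Here $K=\lceil C(1+L/u)\rceil$, with $C$ large. All these points are feasible.

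Choose any $\tilde f$ satisfying Assumption 3 which has these values and whose minimizer $\tilde\alpha$ is within $\delta$ of $z$. The function $f$ is one possible choice. We output $\tilde\alpha$. The representation (21) and the subsequent bounds hold for $\tilde f$ as well, with poles $\tilde b_i$.

Put $\Delta=\delta^{1/2}$ and $\eta=\delta^{12}$. On each grid line apply Theorem 1(a) to $f$ and $\tilde f$, with $B=C^K$. On $[0,2\Delta]$ we have
$$B|\Omega|\le(2C\Delta)^K\le\delta^{K/4}$$
for small $\delta_0$. By the choice of $K$, no interval of length $\eta$ in $[0,2\Delta]$ can have $\chi\ne0$ throughout.

Choose $\tau\in[\Delta,2\Delta]$ at distance at least $\Delta/(4m+2)$ from the endpoints and from all $b_i(0),\tilde b_i(0)$. Each pole varies by at most $C\delta$ on $Y$, so none comes within $\eta$ of $\tau$. Call a pole *near* if it lies below $\tau$. On each grid line, $\chi(\tau)=0$. The two functions thus have equally many near poles. Arranged in increasing order, corresponding near poles differ by at most $\eta$, because $\chi\ne0$ between them.

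One matching $\pi$ of the near poles occurs on at least a fraction $1/m!$ of $G$. A nonzero polynomial of degree at most 12 vanishes on at most a fraction $12/(12\,m!+1)$ of this grid [11]. After scaling by $\delta$, there are only finitely many subsets of the grid. So the maximum of such a polynomial on $Y$ is at most $C$ times its maximum on the subset where $\pi$ occurs. Applying this to Taylor polynomials gives
$$|b_i-\tilde b_{\pi(i)}|\le C\delta^{12}\quad\text{on }Y \tag{22}$$
for all near poles.

On the box $R=Y\times[0,C_2\delta]$, write
$$f-\tilde f=h-\mu\sum_{i\text{ near}}\ln\frac{b_i(y)-t}{\tilde b_{\pi(i)}(y)-t}.$$
The function $h$ extends smoothly to all of $R$, since its remaining poles are at vertical distance at least $\Delta/2$. It is within $C(\delta/\Delta)^{13}$ of a polynomial of degree 12. At the nodes, (22) gives $|h|\le C\delta^{11}$. Polynomial interpolation on the product grid now yields $|h|\le C\delta^6$ on $R$.

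Consequently, any point of $R$ lying at least $\delta^6$ below all poles of either function is feasible for both, and satisfies $|f-\tilde f|\le C\delta^6$. This applies to
$$\alpha'=\alpha-\delta^6v,\qquad\tilde\alpha'=\tilde\alpha-\delta^6v.$$
Decreasing $t$ decreases the logarithmic terms in (21). Hence $f(\alpha')\le f(\alpha)+C\delta^6$, and similarly for $\tilde f$. It follows that
$$f(\tilde\alpha')\le\tilde f(\tilde\alpha)+C\delta^6\le\tilde f(\alpha')+C\delta^6\le f(\alpha)+C\delta^6.$$
Strong convexity gives $|\tilde\alpha-\alpha|\le C\delta^3\le\delta^2$. □

**Proof of Theorem 6.** If $\ln(1/\varepsilon)\le\sqrt L$, use Lemma 4. Otherwise use it to reach $u_0=\sqrt L+C$, and then repeat Lemma 5. The round at depth $2^ju_0$ costs $C(1+L/(2^ju_0))$. Summing over the rounds gives $C(\sqrt L+\ln\ln(1/\varepsilon))$.

For the lower bound, take $\phi_0=|x|^2/2-3x_1$ and $c_1=b-x_1$, with the other constraints equal to $1$. Return the derivatives of $\phi_0$ at feasible trials, and apply the adversary (20) to the first coordinate. Let $H(x_1)$ interpolate $\ln(b-x_1)$, with multiplicity $s$, at the distinct first coordinates of these trials.

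By (20) and Newton's formula, $|H|\le e^{Cn^2}$ on the complex disc of radius 4, for $n\ge1$. If $L\ge Cn^2$ with $C$ sufficiently large, then
$$f=\phi_0+\mu H(x_1)-\mu\ln(b-x_1)$$
satisfies Assumption 3 and reproduces all answers. Its minimizer has $b-\mu\le\alpha_1<b$, with the other coordinates zero. The error is at least $2^{-n-5}$, which proves the lower bound. □

## 7. CONCLUDING REMARKS

The number of interpolation conditions has little effect on the local rate in [1], but it has a large effect on our global bounds. A guarantee based on $r$ derivatives can save at most a factor $r$ over bisection in reaching accuracy $\mu$, asymptotically, and logarithmic interpolation achieves this saving. For analytic data, our optimal algorithm uses on the order of $\sqrt{\ln(1/\mu)}$ nodes in a single fit.

The bracketing rule in Phase I starts at the midpoint and moves progressively toward the feasible endpoint. A feasible trial becomes more valuable as the bracket shrinks, and equation (10) balances that value against the reduction in length. In Phase II the model itself certifies the new bracket, so bracketing and superlinear convergence are obtained together.

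The lower bounds apply to algorithms which see the barrier function as a whole. They do not cover procedures which evaluate the objective and constraints separately. The upper bounds count evaluations in exact arithmetic, and do not estimate the work of selecting a model or the effect of rounding. We have not determined the dependence on a growing number of constraints, the leading constant in several variables, or whether randomization helps.
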